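# SHARP TRACKING LIMITS FOR NOISELESS CONSENSUS-BASED OPTIMIZATION WITH BALANCED REPULSION IN SEVERAL DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bae, Ha, Kang, Min and Yoo proved that two particles on a line, driven by noiseless consensus-based optimization with equal rates of attraction and repulsion, track every sufficiently slow minimizer. We show that this guarantee fails for the same model in every dimension $d\ge2$ and for every number $N$ of particles, already for the objective $\frac12|x-a(t)|^2$. If the minimizer $a$ has speed at most $R$, the root-mean-square error grows by at most $Rt$. For every initial configuration and every $R>0$, we construct such a path whose distance to each particle is $(1+o(1))Rt$. In the worst case, the swarm therefore does asymptotically no better than one that never moves. For $3\le N\le d+1$ affinely independent particles, every sufficiently small constant velocity $v\ne0$ already defeats the swarm. The error of each particle is then $(\gamma+o(1))|v|t$ with $\gamma\ge1-2/N$, and the constant $1-2/N$ is attained.

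*Key words and phrases.* Consensus based optimization; lower bound; online optimization; repulsion; tracking error.

## 1. Introduction

Consensus-based optimization (CBO) is a derivative-free method in which particles drift toward a Gibbs-weighted average of their positions [9]. Its convergence theory rests on the contraction of the swarm to a point [3, 4, 7]. This contraction is harmful when the objective changes in time, because a collapsed swarm cannot resume its search.

Bae, Ha, Kang, Min and Yoo [1] addressed this difficulty with a weighted repulsion from the center of mass. They called the resulting model R-CBO. Their tracking theorem concerns two noiseless particles on a line with equal rates of attraction and repulsion, which we call balanced rates. The gap between the particles is then conserved, and any minimizer below a positive speed threshold is eventually trapped between them.

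Related work treats other dynamics. Consensus and regret estimates for CBO with an average drift are given in [2]. Nonvanishing noise is used in [6] to prevent collapse for static objectives, and tracking bounds for other zeroth-order methods appear in [8]. We know of no published tracking bound, upper or lower, for balanced R-CBO with more than two particles.

In this paper, we ask whether the theorem of [1] extends to $d\ge2$. A swarm never leaves its affine hull, so it is clear that at least $d+1$ particles are needed. We prove that no number of particles suffices, and we find the exact rate of failure. Both main results concern the noiseless, balanced, continuous-time model with a moving quadratic objective.

First, under any speed limit $R>0$, the worst-case error is $(1+o(1))Rt$, for all $N\ge2$, all initial data and all temperatures (Theorem 3.1). The extremal path depends on the initial data. It first deforms the swarm into a small cap of a level sphere and then moves directly away from the center of mass.

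Second, suppose that the particles form a nondegenerate simplex with $N\ge3$ vertices. This is the natural analogue of the setting of [1], since the volume of the simplex is conserved. Nevertheless, every sufficiently slow minimizer with nonzero constant velocity escapes. Asymptotically, the error is at least the fraction $1-2/N$ of the distance traveled, and this fraction is optimal (Theorem 4.1). It vanishes exactly at $N=2$, the case treated in [1]. The proof uses a monotone quantity which shows that the error is almost a convex function of time.

We make no claim about unequal rates or positive noise, which are used in the simulations of [1]. Two classical ideas enter the proofs: the reduction of a slow-fast system, due to Tikhonov [10], and the persistence of exponential growth under small perturbations [5]. We prove the versions that we need.

Section 2 recalls the model and derives the basic identities. Section 3 determines the worst-case error, and Section 4 treats constant velocities.

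**Notation.** We write $[N]:=\{1,\dots,N\}$. For an $N$-tuple $f$ of numbers or vectors, we set

$$\langle f\rangle:=\frac1N\sum_{i=1}^Nf_i,\qquad \|f\|^2:=\langle|f|^2\rangle,\qquad \|f\|_\infty:=\max_i|f_i|,\qquad Pf:=f-\langle f\rangle .$$

Products and functions of tuples are taken entrywise. The space $H:=\{f\in\mathbb R^N:\langle f\rangle=0\}$ carries the inner product $\langle fg\rangle$. Constants $C$ depend only on $N$ unless stated otherwise.

## 2. R-CBO with balanced rates

The R-CBO model of [1] for $N\ge2$ particles $x^i\in\mathbb R^d$ reads

$$\begin{cases}dx^i=\lambda_0(M-x^i)\,dt-\lambda_1N\omega^i(\bar x-x^i)\,dt+\sigma(M-x^i)\odot dW_t,\\[1mm] \omega^i:=\dfrac{e^{-\beta L(t,x^i)}}{\sum_je^{-\beta L(t,x^j)}},\qquad M:=\displaystyle\sum_i\omega^ix^i,\qquad \bar x:=\langle x\rangle .\end{cases}\tag{2.1}$$

Here $\beta>0$, $W$ is a Brownian motion and $\odot$ is the coordinatewise product. The choice $\lambda_1=0$ gives the vanilla CBO. If $a(t)$ is the minimizer of $L(t,\cdot)$, the goal formulated in [1] is

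$$\liminf_{t\to\infty}|x^i(t)-a(t)|<\varepsilon,\qquad\forall\,i\in[N],\tag{2.2}$$

for a small $\varepsilon>0$. In the whole paper, we assume

$$\sigma=0,\qquad\lambda_0=\lambda_1=\lambda>0,\qquad L(t,x)=\tfrac12|x-a(t)|^2,\tag{2.3}$$

where $a$ is locally Lipschitz. The vector field is then locally Lipschitz with linear growth, so solutions are unique and global.

For $d=1$, $N=2$ and an initial gap $d_0>0$, this objective meets the hypotheses of [1, Theorem 2.1]. Indeed, it is strictly convex, and $|L(t,x)-L(t,x\pm d_0)|\ge d_0^2/4$ for $|x-a(t)|\ge3d_0/4$. That theorem gives $R>0$ such that every path with Lipschitz constant less than $R$ eventually stays between the two particles.

Our theorems are invariant under the rescaling $t\mapsto\lambda t$, $x\mapsto\sqrt\beta\,x$, so we take $\lambda=\beta=1$ in all computations. We set

$$z^i:=x^i-a,\qquad y^i:=x^i-\bar x,\qquad p:=a-\bar x,\qquad r:=\|z\|,\qquad V:=\|y\|^2 .$$

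Thus $r$ is the root-mean-square error, and $r^2=|p|^2+V$. We also use

$$\ell:=\tfrac12P|z|^2,\qquad u:=N\omega-1=\frac{e^{-\ell}}{\langle e^{-\ell}\rangle}-1,\qquad m:=\langle uy\rangle=M-\bar x,$$

$$h:=\tfrac12(|y|^2+V),\qquad g:=Ph=h-V .$$

Define $Y:\mathbb R^d\to H$ by $(Y\xi)_i:=y^i\cdot\xi$. Its adjoint is $Y^*f=\langle fy\rangle$, and we have

$$\ell=g-Yp.\tag{2.4}$$

Finally, define the symmetric operator $Kf:=YY^*f+P(hf)$ on $H$. Since $\langle y\rangle=0$ implies $|y^i|^2\le(N-1)V$, we get

$$\frac V2\le h_i\le\frac{NV}2,\qquad\frac V2\le K\le NV.\tag{2.5}$$

All these objects are functions of $z$ alone.

**Lemma 2.1.** *Every solution satisfies*

$$\dot x=m+uy,\qquad\dot{\bar x}=2m,\qquad\dot y=P(uy),\qquad\dot V=2\langle u|y|^2\rangle=4\langle ug\rangle,\tag{2.6}$$

$$\dot\ell=Ku+P(u\ell)-Y\dot a,\tag{2.7}$$

$$r\dot r=p\cdot\dot a+2\langle u\ell\rangle.\tag{2.8}$$

*Moreover, $\langle u\ell\rangle\le0$. If $a$ is constant, then $r$ is nonincreasing and $\ell(t)\to0$.*

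*Proof.* Equation (2.1) reads $\dot x^i=(m-y^i)+(1+u_i)y^i$, which gives (2.6). By (2.4), we have $z^i\cdot y^i=h_i+\ell_i$. Hence

$$\frac12\frac d{dt}|z^i|^2=z^i\cdot(m-\dot a)+u_i(h_i+\ell_i).$$

Applying $P$ gives (2.7). Averaging gives (2.8), because $\langle uh\rangle=\langle u\ell\rangle+p\cdot m$.

Since $u_i$ is a strictly decreasing function of $\ell_i$ across the particles, $\langle u\ell\rangle\le0$, with equality only for $\ell=0$. If $a$ is constant, (2.8) shows that $z$ is bounded and that $\langle u\ell\rangle$ is integrable. This function is also uniformly continuous, so it tends to zero. Thus $\ell\to0$. □

The equation for $y$ is linear with bounded coefficients, so $V(0)>0$ implies $V(t)>0$ for all $t$. The next lemma shows that a swarm close to a level sphere of $L$ is attracted to it.

**Lemma 2.2.** *There is $c_0=c_0(N)>0$ with the following property. On any time interval $[t_0,t_1]$ where*

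$$V>0\quad\text{and}\quad\|\ell\|\le c_0\min\{1,V\},\tag{2.9}$$

*we have $\|u\|\le2\|\ell\|$, $\|u\|_\infty\le\frac12$, and*

$$\frac12\frac d{dt}\|\ell\|^2\le-\frac V4\|\ell\|^2-\langle\ell\,Y\dot a\rangle.\tag{2.10}$$

*If also $|\dot a|\le R$, then on this interval*

$$\sqrt V\|\ell\|\le\max\big\{\sqrt{V(t_0)}\,\|\ell(t_0)\|,\ 8R\big\}.\tag{2.11}$$

*Proof.* We have $u=-\ell+O(\|\ell\|^2)$. By (2.5),

$$\langle\ell\,Ku\rangle+\langle u\ell^2\rangle\le-\frac V2\|\ell\|^2+C(V+1)\|\ell\|^3 .$$

For small $c_0$, this gives (2.10), the stated bounds on $u$, and $\|u\|_\infty\le V/8$. Since $|\dot V|\le2\|u\|_\infty V$, the function $\phi:=V\|\ell\|^2$ satisfies $\dot\phi\le-\frac V4\phi+2RV\sqrt\phi$. The right-hand side is negative when $\sqrt\phi>8R$. □

## 3. Worst-case tracking error

In this section, we fix $R>0$ and $a_0\in\mathbb R^d$. A path $a:[0,\infty)\to\mathbb R^d$ is *admissible* if it is $R$-Lipschitz and $a(0)=a_0$.

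**Theorem 3.1.** *Assume (2.3) with $d\ge2$ and $N\ge2$, and let the initial positions be arbitrary.*

(1) *For every admissible path, $r(t)\le r(0)+Rt$ for all $t\ge0$.*

(2) *There is an admissible path, depending on the initial data and the parameters, such that*

$$|x^i(t)|=O\big(t^{1-\frac1{2N}}\big)\quad\text{and}\quad\lim_{t\to\infty}\frac{|x^i(t)-a(t)|}t=R,\qquad\forall\,i\in[N].\tag{3.1}$$

The proof uses four lemmas. The first two show that a minimizer can run away from a swarm lying near a small cap of a level sphere. The last two show that it can bring any swarm with $V>0$ into this position.

**Lemma 3.2.** *There is $\eta=\eta(N)\in(0,1)$ with the following property. Suppose that*

$$V_0:=V(0)>0,\qquad\|\ell(0)\|\le\delta:=\eta\min\{1,V_0\},\tag{3.2}$$

*and that $\dot a=\mu(t)p$ with a continuous $\mu\in[0,\eta\delta]$. Set $s(t):=\int_0^t\mu$. Then, for all $t\ge0$, (2.9) holds and*

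$$\frac{V_0}2\le V(t)\le2V_0e^{(2-1/N)s(t)},\qquad\int_0^tV\|\ell\|^2\le4\delta^2+16N\int_0^t\mu^2V.\tag{3.3}$$

*Proof.* Put $\zeta:=K^{-1}g$ and $G:=\langle\zeta g\rangle\ge0$. We first claim that

$$G\le\Big(1-\frac1N\Big)\frac V2.\tag{3.4}$$

Since $\langle h\rangle=V$ and $\langle1-\zeta\rangle=1$, the Cauchy–Schwarz inequality gives

$$G=2\langle\zeta h\rangle-\langle\zeta K\zeta\rangle\le V-\langle h(1-\zeta)^2\rangle\le V-\frac1{\langle1/h\rangle}.$$

Bounding $1/h$ by its chord on $[V/2,NV/2]$ yields $\langle1/h\rangle\le2(N-1)/(NV)$. Hence $G\le\frac{N-2}{N-1}\cdot\frac V2$, which implies (3.4).

By (2.5), we also have $\|g\|^2\le NVG$ and $\|\zeta\|^2\le2G/V\le1$. By (2.6), $\|\dot K\|+\|\dot g\|\le CV\|u\|$, so $\|\dot\zeta\|\le C\|u\|$.

Consider the maximal interval on which $V>V_0/2$ and $\|\ell\|<2\delta$. For small $\eta$, both (2.9) and $\mu\le V/16$ hold there. We insert $Y\dot a=\mu(g-\ell)$ in (2.10) and use Young's inequality to get

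$$\frac d{dt}\|\ell\|^2\le-\frac V4\|\ell\|^2+8N\mu^2G .$$

Since $G\le V/2$, this gives $\|\ell\|\le\delta$ if $16N\eta^2\le1$. It also gives

$$\int_0^tV\|\ell\|^2\le4\delta^2+32N\int_0^t\mu^2G.\tag{3.5}$$

Next, we have $\dot V=4\langle\zeta Ku\rangle$ and $Ku=\dot\ell-P(u\ell)+\mu(g-\ell)$. Therefore

$$\Big|\frac d{dt}\big(V-4\langle\zeta\ell\rangle\big)-4\mu G\Big|\le C\|\ell\|^2+C\frac{\mu^2G}V .$$

We integrate, and use (3.5), $V>V_0/2$ and $\mu\le\delta\le\eta V_0$:

$$\Big|V(t)-V_0-4\int_0^t\mu G\Big|\le C\eta\Big(V_0+\int_0^t\mu G\Big).$$

For small $\eta$, it follows that $V\ge\frac34V_0$, so the maximal interval is $[0,\infty)$. By (3.4), it also follows that $V(t)\le2V_0+(2-\frac1N)\int_0^t\mu V$. Grönwall's inequality and (3.5) now give (3.3). □

**Lemma 3.3.** *There is $\varepsilon_0=\varepsilon_0(N)>0$ such that, if (3.2) holds and $V_0\le\varepsilon_0r(0)^2$, then some admissible path satisfies (3.1).*

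*Proof.* We solve (2.1) together with

$$\dot a=\mu p,\qquad\mu:=\min\{\eta\delta,\ R/r\}.$$

The resulting path is admissible because $|p|\le r$. Let $\Lambda(t):=\int_0^t(2\mu V+8\|\ell\|^2)$. Lemma 3.2 gives $\Lambda\le CV_0e^{(2-1/N)s}$, and (2.8) gives

$$-e^{-2s}\dot\Lambda\le\frac d{dt}\big(e^{-2s}r^2\big)\le0 .$$

Integration by parts shows that $\int_0^\infty e^{-2s}\dot\Lambda\,dt\le C_1V_0$, with $C_1=C_1(N)$. For $\varepsilon_0:=1/(2C_1)$, the function $e^{-s}r$ thus has a limit $r_\infty>0$.

If $s$ were bounded, then $r$ would be bounded and $\mu$ would be bounded below, which is absurd. Hence $s\to\infty$ and $r\to\infty$. For large $t$ we get $\frac d{dt}e^s=Re^s/r\to R/r_\infty$, and so $r/t\to R$.

Now (3.3) gives $V=O(t^{2-1/N})$ and

$$\int_0^t|m|^2\le4\int_0^tV\|\ell\|^2=O(t^{1-1/N}).$$

By $\dot{\bar x}=2m$ and the Cauchy–Schwarz inequality, $|\bar x|=O(t^{1-1/(2N)})$. This proves the first part of (3.1). The second part follows from the first and from $r/t\to R$. □

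Let $\mathcal R$ be the closure of the set of states $z(t)$ obtained from the given initial data, over all $t\ge0$ and all admissible paths. By continuous dependence, a solution which starts in $\mathcal R$ and has $|\dot a|\le R$ remains in $\mathcal R$. We also set

$$\Sigma:=\{z:\ \ell=0,\ V>0\}.$$

The difficulty in the next lemma is that the swarm may collapse while the minimizer rests.

**Lemma 3.4.** *If $V(0)>0$, then $\mathcal R\cap\Sigma\ne\emptyset$.*

*Proof.* It is enough to reach a state satisfying (3.2). Indeed, we may then keep $a$ fixed. Lemma 3.2 with $\mu=0$ bounds $V$ from below, and Lemma 2.1 provides a limit point in $\Sigma$.

We begin by keeping $a=a_0$. If $V(t)\not\to0$, Lemma 2.1 already gives a limit point in $\Sigma$. Otherwise, we choose $t_n\to\infty$ such that

$$\varepsilon_n:=\sqrt{V(t_n)}\to0,\qquad y(t_n)/\varepsilon_n\to\hat y_0,\qquad\|\hat y_0\|=1 .$$

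• Step A (an auxiliary flow). Choose a unit vector $\xi$ whose inner products with the distinct points of $\hat y_0$ are distinct. On its maximal interval $[0,s_*)$, consider

$$\hat y'=P(\theta\hat y),\qquad\theta_i:=\xi\cdot\hat y^i,\qquad\hat y(0)=\hat y_0.\tag{3.6}$$

All $\theta_i$ solve the same scalar equation $\theta_i'=\theta_i^2-\langle\theta^2\rangle$, so their order is preserved. Coincident points remain coincident. We label the points so that $\theta_1$ is maximal. For the indices $j$ with $\hat y^j\ne\hat y^1$, we put

$$D_j:=\theta_1-\theta_j>0,\qquad q^j:=\frac{\hat y^1-\hat y^j}{D_j},\qquad D:=\max_jD_j,\qquad\rho:=\frac{\min_jD_j}D .$$

Then $|q^j|\ge1$, $\|\theta\|_\infty\le D$ and $\theta_1\ge D/N$. Differentiation gives

$$D_j'=(\theta_1+\theta_j)D_j,\qquad(q^j)'=\hat y^1-\theta_1q^j,\qquad\rho'=D\rho(1-\rho).$$

We have $\int_0^{s_*}D=\infty$. Otherwise $\hat y$ and $\log D$ would be bounded, so that $s_*=\infty$ and $\inf D>0$, a contradiction. Consequently $\rho\to1$ and $q^j-q^k\to0$ as $s\to s_*$, and

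$$\frac{|\hat y^j-\hat y^k|}{|\hat y^1-\hat y^j|}\le\frac{D_k}{D_j}|q^k-q^j|+\Big|\frac{D_k}{D_j}-1\Big|\to0 .$$

Thus all points become nearly equidistant from the midpoint of $\hat y^1$ and $\hat y^j$, relative to the size of the configuration. We can therefore fix $s_1<s_*$ and $c\in\mathbb R^d$ such that

$$\big\|\tfrac12P|\hat y(s_1)-c|^2\big\|<\eta\,\|\hat y(s_1)\|^2.\tag{3.7}$$

• Step B (realization by an admissible path). Let $T:=(r(0)+2)/R$. From time $t_n$ on, we move the minimizer as follows.

(i) During a time $T$, it travels to $\bar x(t_n)+\xi$.

(ii) It rests there for a time $s_1/\varepsilon_n$.

(iii) During a time $T$, it travels to $\bar x+\varepsilon_nc$, where $\bar x$ is evaluated at the end of (ii).

The implied constants below do not depend on $n$. By (2.8), $r$ remains bounded. Hence $\|u\|\le C\|\ell\|=O(\sqrt V)$ and $\|\dot x\|=O(V)$. In (i), the particles therefore move by $O(\varepsilon_n^2)$.

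In (ii), as long as $y/\varepsilon_n$ is bounded, we have $p=\xi+O(\varepsilon_n)$, and (2.4) gives $u=Y\xi+O(\varepsilon_n^2)$. In the time variable $s=\varepsilon_nt$, the tuple $y/\varepsilon_n$ thus solves (3.6) up to an error $O(\varepsilon_n)$. By Grönwall's inequality, it stays bounded, and its value at the end of (ii) tends to $\hat y(s_1)$.

The distance to be covered in (iii) is then $1+O(\varepsilon_n)$, so the path is admissible for large $n$. The particles again move by $O(\varepsilon_n^2)$. At the end we have $z/\varepsilon_n\to\hat y(s_1)-c$, and (3.7) gives (3.2) for large $n$. □

**Lemma 3.5.** *If $d\ge2$ and $V(0)>0$, then $\inf_{\mathcal R\cap\Sigma}V/r^2=0$.*

*Proof.* • Step A (slow motion). For $\xi\in\mathbb R^d$, consider on $\{V>0\}$ the equation

$$z'=A_zY\xi-\xi,\qquad A_z\phi:=Y^*K^{-1}\phi+(K^{-1}\phi)\,y.\tag{3.8}$$

We claim that its forward flow preserves $\mathcal R\cap\Sigma$.

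Take a solution of (3.8) on $[0,s_1]$ starting in $\mathcal R\cap\Sigma$, and a compact neighborhood of its orbit in $\{V>0\}$. Solve (2.1) from the same state with $\dot a=\varepsilon\xi$, and put $s=\varepsilon t$. For small $\varepsilon$, as long as this solution remains in the neighborhood, (2.11) and a continuity argument give $\ell,u=O(\varepsilon)$. Thus $z'=O(1)$. Solving (2.7) for $u$, we get

$$z'=A_zY\xi-\xi+A_z\ell'+O(\varepsilon).$$

Integration by parts shows that $\int_0^sA_z\ell'=O(\varepsilon)$. By Grönwall's inequality, the two solutions differ by $O(\varepsilon)$ on $[0,s_1]$. Letting $\varepsilon\to0$ proves the claim.

• Step B (an extremal configuration). By Lemma 3.4, the infimum $\vartheta$ is taken over a nonempty set. Suppose that $\vartheta>0$. We normalize a minimizing sequence and pass to a limit $z_*\in\Sigma$ with $r=1$ and $V=\vartheta$. The vector field in (3.8) is homogeneous of degree zero. By Step A and continuous dependence, it follows that $V/r^2\ge\vartheta$ along every forward solution of (3.8) from $z_*$. We choose $\xi$ so as to contradict this.

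◇ Case B.1: The points of $z_*$ are collinear. Since $d\ge2$, there is $\xi\ne0$ orthogonal to their line with $p\cdot\xi\ge0$. The solution of (3.8) is $z_*-s\xi$. Along it, $V$ is constant and $r$ increases, a contradiction.

◇ Case B.2: The points of $z_*$ are not collinear. Let $\xi\ne0$, $f:=K^{-1}Y\xi$ and $\hat m:=Y^*f$. At $z_*$ we have $g=Yp$, and hence

$$p'=\xi-2\hat m,\qquad V'=4\hat m\cdot p,\qquad r'=p\cdot\xi .$$

Moreover,

$$\hat m\cdot\xi=\langle fKf\rangle=|\hat m|^2+\langle hf^2\rangle,\qquad\|z'\|^2=|\xi-2\hat m|^2+\langle f^2|y|^2\rangle-|\hat m|^2 .$$

These identities give

$$|\xi|^2-2\hat m\cdot\xi=\|z'\|^2+\big(V\|f\|^2-|\hat m|^2\big)>(p\cdot\xi)^2.\tag{3.9}$$

To see the strict inequality, note that $\|z'\|\ge|r'|$. If $f\ne0$, the term in parentheses is positive, since equality in the Cauchy–Schwarz inequality would make the points collinear. If $f=0$, then $\|z'\|=|\xi|>|p\cdot\xi|$, because $|p|<1$.

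If $p\ne0$, we take $\xi=p$. Then (3.9) reads $2\hat m\cdot p<|p|^2V$, and so

$$(V/r^2)'=4\hat m\cdot p-2V|p|^2<0 .$$

If $p=0$, then $\vartheta=1$, and (3.9) shows that $p'\cdot\xi>0$. Hence $V/r^2=1-|p|^2/r^2<1$ for small $s>0$. Both conclusions are contradictions. □

*Proof of Theorem 3.1.* (1) follows from (2.8), $\langle u\ell\rangle\le0$ and $|p|\le r$.

(2) If $V(0)=0$, the particles never move, and any straight path of speed $R$ works. Otherwise, Lemma 3.5 shows that $\mathcal R$ meets the open set

$$\big\{0<V<\varepsilon_0r^2,\ \ \|\ell\|<\eta\min\{1,V\}\big\}.$$

Some admissible path thus reaches this set in finite time. We continue it with the path of Lemma 3.3. □

Since (3.1) controls the whole convex hull of the particles, we obtain the following consequence for the goal (2.2).

**Corollary 3.6.** *Assume (2.3) and $d\ge2$. For all $N\ge2$, $\lambda,\beta,R>0$ and all initial data, there is an admissible path for which (2.2) fails for every $\varepsilon>0$. Along this path, the distance from $a(t)$ to the convex hull of the particles is $(1+o(1))Rt$.*

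**Remark 3.7.** The failure is caused by the weights in the repulsion term. If $N\omega^i$ is replaced by $1$ in (2.1), then (2.3) gives the rigid motion $\dot x^i=m$, which is the average drift of [2] acting alone. Suppose that the convex hull of the $y^i$ contains the ball of radius $\varrho$ about $0$. The entropy bound $\sum_i\omega^i\ell_i\le\min_i\ell_i+\log N$ and (2.4) give $p\cdot m\ge\varrho|p|-O(1)$. Hence $\frac12\frac d{dt}|p|^2\le(R-\varrho)|p|+O(1)$, and the error of this model is bounded whenever $R<\varrho$.

## 4. Minimizers with constant velocity

The path in Theorem 3.1 was adapted to the swarm. For a simplex, no such adaptation is needed. Our framework is the following.

- $(\mathcal F1)$: $3\le N\le d+1$, and the initial positions are affinely independent.
- $(\mathcal F2)$: (2.3) holds with $a(t)=a_0+tv$ for some $v\ne0$.

**Theorem 4.1.** *Under $(\mathcal F1)$–$(\mathcal F2)$, there is $R_0>0$, depending only on $\lambda$, $\beta$, $a_0$ and the initial positions, such that the following statements are true whenever $|v|\le R_0$.*

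(1) *There is $\gamma\in[1-\frac2N,1]$ such that*

$$\lim_{t\to\infty}\frac{|x^i(t)-a(t)|}{|v|t}=\gamma,\qquad\forall\,i\in[N].$$

(2) *If $\gamma<1$, then one particle separates from the others at a linear rate, and the remaining $N-1$ particles form a cluster of diameter $o(t)$.*

(3) *If the initial positions form a regular simplex with center $a_0$, and $v$ points toward a vertex, then $\gamma=1-\frac2N$.*

We use the two nonnegative quantities

$$\Gamma:=V\|u\|^2-|m|^2,\qquad Q:=\|P(uy)\|^2+\Gamma .$$

The quantity $Q$ vanishes when the swarm consists of two equally populated points. The next lemma says that two cubic expressions vanish there to the same order.

**Lemma 4.2.** *If $V>0$ and $\|u\|_\infty\le\frac12$, then*

$$\|u\|\,|\langle u|y|^2\rangle|\le CQ,\qquad V|\langle u^2\ell\rangle|\le C\|u\|Q.\tag{4.1}$$

*Proof.* We use only that $y$ and $u$ have mean zero and that $\ell=-P\log(1+u)$. By homogeneity in $y$, we may take $V=1$. We may also assume that $\alpha:=\|u\|>0$. With $f:=u/\alpha$ and $\hat m:=\langle fy\rangle$, we set

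$$q:=Q/\alpha^2=\|fy-\hat m\|^2+1-|\hat m|^2 .$$

We must show that $\langle f|y|^2\rangle=O(q)$ and $\langle f^2\ell\rangle=O(\alpha q)$. Both are clear if $q$ is bounded below, so let $q$ be small.

For $\xi:=\hat m/|\hat m|$, we have $\|y-f\xi\|^2=2-2|\hat m|\le2q$ and $\|fy-\xi\|\le2\sqrt q$. Hence $\|f^2-1\|=O(\sqrt q)$. With $\chi:=\operatorname{sgn}f$, we can write

$$f=\chi+\phi,\qquad y=\chi\xi+\psi,\qquad\|\phi\|+\|\psi\|=O(\sqrt q).$$

The number $\langle\chi\rangle=-\langle\phi\rangle$ is small and lies in $\frac1N\mathbb Z$. So $\chi$, $\phi$ and $\psi$ all have mean zero. Also, $\ell=-(\operatorname{artanh}\alpha)\chi+O(\alpha\sqrt q)$. Therefore

$$\begin{aligned}\langle f|y|^2\rangle&=\langle f(|y|^2-1)\rangle=2\xi\cdot\langle\psi\rangle+O(q)=O(q),\\ \langle f^2\ell\rangle&=\langle(f^2-1)\ell\rangle=-2(\operatorname{artanh}\alpha)\langle\phi\rangle+O(\alpha q)=O(\alpha q).\qquad\square\end{aligned}$$

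For $f\in H$, let $B_f\phi:=P(f\phi)$. This is a symmetric operator on $H$ with trace $(1-\frac1N)\sum_if_i=0$. Let $\Phi$ solve $\dot\Phi=B_u\Phi$ with $\Phi(0)=\mathrm{Id}$. By (2.6),

$$Y(t)=\Phi(t)Y(0),\qquad\det\Phi(t)=1.$$

In particular, the volume of the simplex is conserved. For $N=2$, this is the conservation of the gap observed in [1]. From now on, constants may depend on the solution.

**Lemma 4.3.** *Under $(\mathcal F1)$–$(\mathcal F2)$, there is $V_*>0$, depending only on the initial positions, such that*

$$V\ge V_*,\qquad\|\Phi\|\le C\sqrt V,\qquad\|\Phi^{-1}\|\le CV^{(N-2)/2}.\tag{4.2}$$

*Moreover, there are $R_0,T>0$ such that, for $|v|\le R_0$ and $t\ge T$, condition (2.9) holds and*

$$\sqrt V\,(\|\ell\|+\|u\|)\le C,\qquad2|\langle u^2\ell\rangle|\le\frac{V_*}{4V}\,Q.\tag{4.3}$$

*Proof.* By $(\mathcal F1)$, $Y(0)$ maps onto $H$, so it has a right inverse. Hence $\|\Phi\|\le C\|Y\|\le C\sqrt V$. Since $\det\Phi=1$, we have $\|\Phi\|\ge1$ and $\|\Phi^{-1}\|\le\|\Phi\|^{N-2}$. This proves (4.2).

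By Lemmas 2.2 and 4.2, there is $\delta\in(0,c_0\min\{1,V_*\})$ such that $\|\ell\|\le\delta$ implies the second inequality in (4.3). For $v=0$, Lemma 2.1 gives a time $T$ at which $\sqrt V\|\ell\|<\delta\sqrt{V_*}$. By continuous dependence, this remains true at time $T$ for $|v|\le R_0$ with $R_0$ small. We also require $8R_0<\delta\sqrt{V_*}$. Then (2.11) and a continuity argument show that $\sqrt V\|\ell\|<\delta\sqrt{V_*}$ for all $t\ge T$. □

*Proof of Theorem 4.1.* We take $R_0$ from Lemma 4.3, write $\hat v:=v/|v|$, and consider large times.

(1) The proof has four steps.

• Step A (existence of $\gamma$). Define

$$J:=p\cdot v-2\log\langle e^{-\ell}\rangle .$$

By Jensen's inequality, $J\le|v|r$. By (2.8) and (4.3),

$$J=p\cdot v+O(1)=r\dot r+O(1).\tag{4.4}$$

We have $\dot p=v-2m$ and $\frac d{dt}\log\langle e^{-\ell}\rangle=-\langle u\dot\ell\rangle$. Thus (2.7) gives

$$\dot J=|v|^2-4m\cdot v+2|m|^2+2\langle hu^2\rangle+2\langle u^2\ell\rangle .$$

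Since $\|\dot z\|^2=|v-2m|^2+\langle u^2|y|^2\rangle-|m|^2$, we arrive at the key identity

$$\dot J=\|\dot z\|^2+\Gamma+2\langle u^2\ell\rangle.\tag{4.5}$$

As $Q\le\|\dot z\|^2+\Gamma$, (4.3) shows that $\dot J\ge\frac34(\|\dot z\|^2+\Gamma)\ge0$.

We claim that there are $\gamma\in[0,1]$ and a function $\kappa(t)\ge0$ such that, with

$$\mathcal D:=\|\dot z-\kappa z\|^2+\Gamma=|\dot p-\kappa p|^2+\|\dot y-\kappa y\|^2+\Gamma,$$

we have

$$\frac rt\to\gamma|v|,\qquad\kappa r\to\gamma|v|,\qquad\kappa\,p\cdot\hat v\to\gamma^2|v|,\qquad\int^\infty\mathcal D\,\frac{dt}t<\infty.\tag{4.6}$$

◇ Case A.1: $J$ is bounded. We take $\kappa=0$ and $\gamma=0$. Then $\int^\infty\mathcal D\,dt<\infty$, and (4.4) gives $r^2=O(t)$.

◇ Case A.2: $J\to\infty$. By (4.4), $r\to\infty$, and $\dot r$ is eventually positive and bounded. We take $\kappa:=\dot r/r$, so that $\|\dot z\|^2+\Gamma=\dot r^2+\mathcal D$. Since $Q\le2\mathcal D+2\kappa^2V$, (4.3) and (4.5) give

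$$\dot J\ge\dot r^2+\tfrac12\mathcal D-\tfrac12V_*\kappa^2 .$$

Together with (4.4), this yields $\frac d{dt}(J/r)\ge\mathcal D/(2r)-C_2\dot r/r^2$ for some $C_2>0$. In other words,

$$\frac d{dt}\,\frac{J-C_2}r\ge\frac{\mathcal D}{2r}.$$

The quotient $(J-C_2)/r$ is eventually positive and is at most $|v|$. It therefore converges to $\gamma|v|$ for some $\gamma\in(0,1]$, and $\int^\infty\mathcal D/r<\infty$. By (4.4), both $\dot r$ and $p\cdot v/r$ tend to $\gamma|v|$. This proves (4.6).

Since $|z^i|^2=r^2+2\ell_i$, the limit in (1) exists and equals $\gamma$. It remains to prove $\gamma\ge1-2/N$. We assume from now on that $\gamma<1$.

• Step B (limiting shapes). We put

$$w:=\sqrt V,\qquad S:=y/w,\qquad U:=wu,\qquad\nu:=\kappa w .$$

Then $\|S\|=1$, $m=\langle US\rangle$ and $\dot y=P(US)$. By (4.3) and (4.6), $U$ and $\nu$ are bounded.

Consider any limit of $(S,U,\nu)$ along times $t_n\to\infty$ with $\mathcal D(t_n)\to0$. Using (4.6) and $|p|^2=r^2-w^2$, we find that the limit satisfies

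$$\|U\|=|m|,\quad P(US)=\nu S,\quad(v-2m)\cdot\hat v=\gamma^2|v|,\quad|v-2m|^2=\gamma^2|v|^2-\nu^2 .$$

With $\alpha:=|m|$, the last two relations become

$$2m\cdot\hat v=(1-\gamma^2)|v|>0,\qquad4\alpha^2+\nu^2=(1-\gamma^2)|v|^2.\tag{4.7}$$

Set $\chi:=U/\alpha$ and $\xi:=m/\alpha$. The relation $\|U\|=|m|$ forces $S=\chi\xi$. Then $P(US)=\nu S$ reads $\chi^2-1=(\nu/\alpha)\chi$. So $\chi$ takes two values, and it equals

$$(\chi_I)_i:=\begin{cases}\sqrt{(N-k)/k},&i\in I,\\-\sqrt{k/(N-k)},&i\notin I,\end{cases}$$

for a set $I\subset[N]$ with $k$ elements. Here $\nu/\alpha=(N-2k)/\sqrt{k(N-k)}$, and $1\le k\le N/2$ because $\nu\ge0$. By (4.7),

$$\alpha=\alpha_k:=\frac{\sqrt{k(N-k)}}N\sqrt{1-\gamma^2}\,|v|,\qquad\nu=\nu_k:=\Big(1-\frac{2k}N\Big)\sqrt{1-\gamma^2}\,|v| .$$

The inequality $m\cdot\hat v\le\alpha$ now gives

$$\gamma\ge1-\frac{2k}N.\tag{4.8}$$

We next show that $\nu(t)$ converges, so that $k$ does not depend on the sequence. This is trivial in Case A.1. In Case A.2, we have $\nu=\dot r\,w/r$ and

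$$\Big|\frac d{dt}\frac wr\Big|=\frac{|\dot w-\nu|}r\le\frac{\sqrt{\mathcal D}}r .$$

By (4.6), both the oscillation of $\nu$ and the minimum of $\mathcal D$ on $[t,2t]$ tend to zero. Every limit point of $\nu$ is thus one of the finitely many numbers $\nu_k$. Since $\nu$ is continuous, it converges.

In view of (4.8), it suffices to show that $k=1$.

• Step C (a leading group of two or more particles is unstable). We introduce the time $\tau$ by $d\tau=dt/w$. Since $w\le r=O(t)$, we have $\tau\to\infty$. In this time, $S$ is Lipschitz, and

$$\frac{d\Phi}{d\tau}=B_U\Phi,\qquad\frac d{d\tau}\log w=\dot w .$$

For $|I|=k$, the sets

$$\mathcal S_I:=\big\{\chi_I\xi:\ |\xi|=1,\ \ 2\alpha_k\,\xi\cdot\hat v=(1-\gamma^2)|v|\big\}$$

are compact and pairwise disjoint.

We claim that for each $\varepsilon>0$ there is $\varepsilon'\in(0,1)$ with the following property. If $\mathcal I$ is a sufficiently late $\tau$-interval of length at least $1$ with $\int_{\mathcal I}\mathcal D\,d\tau\le\varepsilon'$, then for a single set $I$,

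$$\sup_{\mathcal I}\operatorname{dist}(S,\mathcal S_I)\le\varepsilon,\qquad\int_\tau^{\tau+1}\|U-\alpha_k\chi_I\|\le\varepsilon\quad\text{whenever }[\tau,\tau+1]\subset\mathcal I.\tag{4.9}$$

Let $\varepsilon_1>0$ be small. By Step B and compactness, there is $\varepsilon_2\in(0,1)$ such that every late time with $\mathcal D\le\varepsilon_2$ satisfies

$$\operatorname{dist}(S,\mathcal S_I)+\|U-\alpha_k\chi_I\|\le\varepsilon_1\quad\text{for some }I .$$

With $\varepsilon':=\varepsilon_1\varepsilon_2$, the other times in $\mathcal I$ have measure at most $\varepsilon_1$. Since $S$ is Lipschitz, it stays within $C\varepsilon_1$ of $\bigcup_I\mathcal S_I$ on $\mathcal I$. By continuity it stays near only one of these sets. As $U$ is bounded, (4.9) follows.

Suppose now that $k\ge2$. Then $H$ contains nonzero vectors supported in $I$. They are eigenvectors of $B:=B_{\alpha_k\chi_I}$ for its largest eigenvalue

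$$b:=\alpha_k\sqrt{(N-k)/k}>\nu_k .$$

Fix $b_1\in(\nu_k,b)$, and let $\Pi$ be the orthogonal projection onto the top eigenspace of $B$. By (4.9) and Grönwall's inequality, the propagator over each unit subinterval of $\mathcal I$ is $e^B+O(\varepsilon)$. For small $\varepsilon$, it maps the cone $\{\|f-\Pi f\|\le\|\Pi f\|\}$ into itself, and on this cone it multiplies $\|\Pi f\|$ by at least $e^{b_1}$.

We fix such an $\varepsilon$ and the corresponding $\varepsilon'$. By (4.2), for all large $\tau_1$ and all integers $n\ge1$,

$$\int_{\tau_1}^{\tau_1+n}\mathcal D\,d\tau\le\varepsilon'\quad\Longrightarrow\quad e^{b_1n}\le\|\Phi(\tau_1+n)\Phi(\tau_1)^{-1}\|\le C\,w(\tau_1+n)\,w(\tau_1)^{N-2}.\tag{4.10}$$

• Step D (exclusion of $k\ge2$).

◇ Case D.1: $2\le k<N/2$. Here $\nu_k>0$, so we are in Case A.2, and $w/t\to\nu_k$. Hence $\int^\infty\mathcal D\,d\tau<\infty$ by (4.6), and $(\log w)/\tau\to\nu_k$. We fix a large $\tau_1$ and let $n\to\infty$ in (4.10). This gives $b_1\le\nu_k$, a contradiction.

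◇ Case D.2: $k=N/2$. Note that $k\ge2$ because $N\ge3$. We first show that

$$|\dot w|\le C\mathcal D\quad\text{for large }t.\tag{4.11}$$

Since $\dot w$ is bounded, we need only consider times at which $\mathcal D$ is small. At such times, $\|U\|\ge\alpha_k/2$ by Step B. The first inequality in (4.1) then gives $|\dot w|\le CQ$. Moreover,

$$Q=\dot w^2+\|\dot y-\dot wS\|^2+\Gamma\le\dot w^2+\mathcal D,$$

because $\dot wS$ is the orthogonal projection of $\dot y$ onto the line through $S$. Finally, $|\dot w|\le\nu+\sqrt{\mathcal D}$ is small, as $\nu\to0$. We can therefore absorb $\dot w^2$, and (4.11) follows.

By (4.11), $w$ changes by at most a bounded factor on any late interval with $\int\mathcal D\,d\tau\le\varepsilon'$. By (4.10) and $w=O(t)$, such an interval has $\tau$-length at most $C\log t$, where $t$ is its initial time. We can thus divide a half-line into consecutive intervals $[t_j,t_{j+1}]$, with $t_j\to\infty$, on each of which $\int\mathcal D\,d\tau=\varepsilon'$. On these intervals,

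$$t_{j+1}-t_j\le Cw(t_j)\log t_j,\qquad\int_{t_j}^{t_{j+1}}\mathcal D\,\frac{dt}t\ge\frac{w(t_j)}{Ct_{j+1}}\ge\frac{1-t_j/t_{j+1}}{C\log t_j}.$$

Set $s_j:=\log t_j$. The first inequality gives $s_{j+1}-s_j\le2\log s_j$ for large $j$. Using $1-e^{-x}\ge x/(1+x)$, we obtain for large $j_0$

$$\int_{t_{j_0}}^\infty\mathcal D\,\frac{dt}t\ge\frac1C\sum_{j\ge j_0}\frac{s_{j+1}-s_j}{s_j\log s_j}\ge\frac1C\int_{s_{j_0}}^\infty\frac{ds}{s\log s}=\infty .$$

This contradicts (4.6). Hence $k=1$, and (1) is proved.

(2) If $\gamma<1$, then $k=1<N/2$. As in Case D.1, we get $w/t\to\nu_1>0$ and $\int^\infty\mathcal D\,d\tau<\infty$. Applying (4.9) on half-lines, we find an index $j$ with $\operatorname{dist}(S,\mathcal S_{\{j\}})\to0$. Since $y=wS$, this is the assertion.

(3) Let $v$ point toward $x^1(0)$, and put $\chi:=\chi_{\{1\}}$. Then $P(\chi^2)=c_N\chi$, where $c_N:=(N-2)/\sqrt{N-1}$. Let $y_\perp$ be the component of $y(0)$ orthogonal to $v$. By symmetry and uniqueness, the solution has the form

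$$u=\alpha(t)\chi,\qquad y=A(t)\chi\hat v+A_\perp(t)\,y_\perp,\qquad\bar x=a_0+X(t)\hat v,$$

with $A(0)>0$, $A_\perp(0)=1$ and $\alpha(0)=X(0)=0$. Equations (2.6) become

$$\dot A=c_N\alpha A,\qquad\dot A_\perp=-\frac{\alpha A_\perp}{\sqrt{N-1}},\qquad\dot X=2\alpha A .$$

Whenever $\alpha=0$, (2.7) gives $\dot\alpha=|v|A>0$. Thus $\alpha\ge0$ at all times. It follows that $A_\perp$ is bounded and that $A=A(0)+c_NX/2\ge A(0)$.

Since $\ell$ is bounded, (2.4) yields $\frac12c_NA^2-A\,p\cdot\hat v=O(1)$. Therefore $p\cdot\hat v=c_N^2X/4+O(1)$. We combine this with $p\cdot\hat v+X=|v|t$ to get

$$p\cdot\hat v=\frac{c_N^2}{4+c_N^2}\,|v|t+O(1)=\Big(1-\frac2N\Big)^2|v|t+O(1).$$

Integrating (4.4) gives $r/(|v|t)\to1-2/N$. □

In practice, one reports $\bar x$ or $M$ instead of a single particle. By (4.4) and Step A, we have $p\cdot v/t\to\gamma^2|v|^2$. By (4.3), $M-\bar x=m$ is bounded. Hence averaging does not restore tracking.

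**Corollary 4.4.** *Under $(\mathcal F1)$–$(\mathcal F2)$ with $|v|\le R_0$, the goal (2.2) fails for every $\varepsilon>0$. Moreover,*

$$\liminf_{t\to\infty}\frac{|\bar x(t)-a(t)|}{|v|t}=\liminf_{t\to\infty}\frac{|M(t)-a(t)|}{|v|t}\ge\Big(1-\frac2N\Big)^2,$$

*with equality for the data of Theorem 4.1 (3).*
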